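\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nto}{\not\to}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}
\title{On Structured Realizability of\\ Direct Sums of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transfer matrix defined over a transitively closed acyclic graph may have no stabilizable and detectable realization with the sparsity of the graph. We ask whether several decoupled copies of such a system can have one. They can, and the dependence on the number of copies is as complicated as the solvability of matrix equations. Given finitely many polynomial equations with rational coefficients in noncommuting variables, we construct a plant over one fixed six-node graph such that $r$ copies of it have a structured realization if and only if the equations have a solution in real $r\times r$ matrices. On this graph, structured realizability is therefore complete for the existential theory of the reals, and it is undecidable whether some number of copies is realizable. Moreover, a periodic structured realization may exist when no time-invariant one does. The same holds on every graph containing a configuration that we call a framed crown. On graphs with at most five nodes, and on rooted graphs without a framed crown, neither direct sums nor periodic coefficients help, and realizability is decided by linear algebra.
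\end{abstract}

\section{Introduction}\label{sec:intro}

A transfer matrix with the sparsity pattern $\cS$ of a directed graph is called \emph{$\cS$-realizable} if it has a stabilizable and detectable realization whose four matrices have the same pattern. Lessard, Kristalny and Rantzer~\cite{lkr} discovered that this can fail. Their counterexample has one unstable mode, excited at two nodes and measured at two others. No single node can hold this mode, and holding it twice destroys stabilizability or detectability.

In this paper, we ask what happens when several decoupled systems share one graph. If the direct sum $G\oplus G'$ is $\cS$-realizable, must $G$ be? The McMillan degree adds under direct sums, and the test in~\cite[Cor.~13]{lkr} shows that $G\oplus G'$ has a structured stabilizing controller exactly when both summands do. So one expects the answer to be yes.

Consider the graph of Figure~\ref{fig:six}. It is the four-node graph of~\cite{lkr} with one node added upstream and one added downstream. The system $G_q$ in~\eqref{eq:ex} is the direct sum of a third-order system on nodes $2,\dots,5$ and an unrelated scalar channel $q(s)$ from node~$1$ to node~$6$.

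\begin{figure}[ht]
\begin{equation}\label{eq:ex}
G_q:\qquad
\bmat{y_4\\y_5}=\frac{1}{s-1}\bmat{I&I\\I&J}\bmat{u_2\\u_3},
\qquad y_6=q(s)\,u_1,
\qquad J=\bmat{1&1\\0&1}.
\end{equation}
\centering
\begin{minipage}{0.42\linewidth}
\centering
\begin{tikzpicture}[thick,>=latex,every node/.style={circle,draw,minimum size=2em}]
\node (n1) at (0,0) {$1$};
\node (n2) at (1.4,0.7) {$2$};
\node (n3) at (1.4,-0.7) {$3$};
\node (n4) at (3.2,0.7) {$4$};
\node (n5) at (3.2,-0.7) {$5$};
\node (n6) at (4.6,0) {$6$};
\foreach \a/\b in {1/2,1/3,2/4,2/5,3/4,3/5,4/6,5/6} \draw[->] (n\a)--(n\b);
\end{tikzpicture}
\end{minipage}
\begin{minipage}{0.38\linewidth}
\centering
$\cS_6=\bmat{1&0&0&0&0&0\\1&1&0&0&0&0\\1&0&1&0&0&0\\1&1&1&1&0&0\\1&1&1&0&1&0\\1&1&1&1&1&1}$
\end{minipage}
\caption{The graph $\cS_6$. Edges implied by transitivity are not drawn.\label{fig:six}}
\end{figure}

When $q=0$, the system is not $\cS_6$-realizable. Now write $u_j=(u_j',u_j'')$ for $j=2,3$, and place a scalar state $x_i$ at each node $i=2,\dots,5$:
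\begin{align*}
\dot x_2&=x_2+u_2''-v, & \dot x_4&=x_4+u_2'+u_3', & y_4&=(x_4,\;x_2+x_3),\\
\dot x_3&=x_3+u_3''+v, & \dot x_5&=x_5+u_2'+u_3'-v, & y_5&=(x_3+x_5,\;x_2+x_3).
\end{align*}
The outputs $y_4,y_5$ agree with~\eqref{eq:ex} whatever the signal $v$ is. Choosing $v=u_1$ and $y_6=x_4-x_5$ gives a structured realization of $G_q$ for $q=1/(s-1)$, and it is minimal. Thus \emph{adding} a decoupled unstable channel has made the system realizable.

If the channel is $q=(s-1)/((s-1)^2+1)$, then $G_q$ is again not $\cS_6$-realizable. It nevertheless has a structured, stabilizable and detectable realization with periodic coefficients, obtained from
\[
v=u_1\cos t,\qquad \dot x_6=x_6+u_1\sin t,\qquad y_6=(x_4-x_5)\cos t+x_6\sin t .
\]
Both non-realizability claims are proved in Appendix~\ref{sec:appendix}.

Our main result concerns identical summands. For any finite system of polynomial equations with rational coefficients in noncommuting variables, there is a plant $G$ over $\cS_6$ such that $r$ copies of $G$ are $\cS_6$-realizable exactly when the equations have a real $r\times r$ solution. For instance, one plant is realizable only in even numbers of copies, and another in any number of copies except one. No algorithm decides whether a given plant is realizable in some number of copies. Six is the smallest number of nodes for which a direct sum can help.

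Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:preliminaries} restates realizability in terms of subspaces. Section~\ref{sec:simple} treats graphs on which direct sums do not help. The main result and its consequences are proved in Section~\ref{sec:main}, and Section~\ref{sec:discussion} describes what remains open.

\section{Literature Review}\label{sec:literature}

Our setting is that of~\cite{lkr}. Besides the counterexample, that paper proves realizability for stable systems, for chains, and for systems that have a structured stabilizing controller. It leaves open the problem of finding a general method for constructing structured realizations. Controllability, observability and duality in this setting were developed by ter~Horst and Zeelie~\cite{thz}. A related notion of network realizability is studied by Vamsi and Elia~\cite{ve} and by Rantzer~\cite{rantzer}, who notes that no simple test for it is known.

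Du and Li~\cite{duli} recently showed that finding a minimal realization with a prescribed entrywise support can be reduced to solving polynomial equations. Our reduction goes in the opposite direction. It uses one fixed block pattern, and it does not prescribe how many states each node holds. A static relative of the problem is to write a matrix of rank $k$ as a sum of $k$ rank-one matrices with a given zero pattern. Davidson, Harrison and Mueller~\cite{dhm} showed that this is always possible exactly for chordal bipartite patterns.

The closest analogue of our main result lies in matroid theory. K\"uhne, Pendavingh and Yashfe~\cite{kpy} encode matrix equations in multilinear representations of matroids by von Staudt constructions. K\"uhne and Yashfe~\cite{ky} prove that multilinear representability is undecidable, and hence so is vector linear solvability in network coding. From this work we take the idea that a block length can serve as the size of a matrix variable. There, the matroid or network grows with the equations. Here the graph is fixed, so the equations must be carried by the dynamics.

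We also use the homological criterion of Igusa and Zacharia~\cite{iz}, a quadruple of subspaces from the classification of Gelfand and Ponomarev~\cite{gp}, and the undecidability theorem of Bridson and Wilton~\cite{bw}. We have not found earlier work on the behavior of structured realizability under direct sums or periodic coefficients.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Directed Graphs and Crowns}

As in~\cite{lkr}, a \emph{graph} has nodes $1,\dots,N$ and an edge relation $j\to i$ that is reflexive, transitive and antisymmetric. We identify the graph with its adjacency matrix $\cS$, in which $\cS_{ij}=1$ when $j\to i$. A graph is \emph{rooted} if some node has an edge to every node, or some node has an edge from every node.

\begin{defn}[Crowns]\label{def:crown}
A \emph{crown} consists of distinct nodes $a_1,\dots,a_\ell,c_1,\dots,c_\ell$, with $\ell\ge2$ and indices taken modulo $\ell$, such that the edges between distinct members are exactly $a_i\to c_i$ and $a_i\to c_{i-1}$. When $\ell=2$, we also require that no node $p$ of the graph satisfies $a_i\to p\to c_j$ for all $i,j$.

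A \emph{leader} of the crown is a node $o$ with $o\to a_i$ for all $i$. A \emph{follower} is a node $\omega$ with $c_i\to\omega$ for all $i$. A crown with both a leader and a follower is \emph{framed}.
\end{defn}

In Figure~\ref{fig:six}, nodes $2,3,4,5$ form a crown with leader $1$ and follower $6$.

\subsection{Systems over Graphs}

Transfer matrices are real, rational and proper, and time is continuous. Inputs, outputs and states are partitioned among the nodes, and blocks may be empty. A block matrix is \emph{structured} if its $(i,j)$ block vanishes whenever $j\nto i$. By transitivity, products and inverses of structured matrices are structured.

An \emph{$\cS$-realization} is a stabilizable and detectable realization with structured real matrices, for some partition of the state. The \emph{direct sum} $G\oplus G'$ is $\diag(G,G')$, where each node keeps its inputs and outputs from both summands. We write $G^{\oplus r}$ for the direct sum of $r$ copies of $G$. A direct sum of $\cS$-realizable systems is clearly $\cS$-realizable.

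\begin{defn}[Periodic realizations]\label{def:periodic}
Let $\hat A(t),\hat B(t),\hat C(t)$ be continuous, $T$-periodic and structured. Let $\Phi$ be the transition matrix of $\hat A$, and let $\Pi$ be the spectral projection of $\Phi(T,0)$ for the eigenvalues of modulus at least one. These matrices form a \emph{periodic $\cS$-realization} of $G$ if
\begin{enumerate}[(i)]
\item with the feedthrough $G(\infty)$, they have the same input-output map as $G$, and
\item at time $0$, every state in $\im\Pi$ is reachable, and no nonzero state in $\im\Pi$ is unobservable.
\end{enumerate}
\end{defn}

Condition (ii) expresses stabilizability and detectability. In particular, an $\cS$-realization is a periodic $\cS$-realization with constant coefficients.

\subsection{Placements}

Write a structured $G$ as $G_-+G_+$, where $G_-$ is stable and $G_+$ is strictly proper with all poles in the closed right half-plane. Both parts are structured. Fix a minimal realization $(A,B,C)$ of $G_+$ on a space $X$. Let $B_j$ be the block columns of $B$ and $C_i$ the block rows of $C$. Denote by $\cR_j$ the reachable subspace of $(A,B_j)$ and by $\cN_i$ the unobservable subspace of $(C_i,A)$. Minimality and the sparsity of $G_+$ give
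\begin{equation}\label{eq:RN}
\sum_j\cR_j=X,\qquad \bigcap_i\cN_i=0,\qquad \cR_j\subseteq\cN_i\ \text{ whenever } j\nto i .
\end{equation}

\begin{defn}[Placements]
A \emph{family} in a vector space consists of subspaces $V_1,\dots,V_N$ with $V_j\supseteq V_i$ whenever $j\to i$. It is \emph{split} if there are linearly independent subspaces $X_1,\dots,X_N$, called its \emph{parts}, such that $V_j=\bigoplus_{i:\,j\to i}X_i$ for all $j$. A \emph{placement} of $G$ is a split family in $X$ such that
\begin{equation}\label{eq:sandwich}
\cR_j\subseteq V_j\ \text{ for all } j,\qquad V_j\subseteq \cN_i\ \text{ whenever } j\nto i .
\end{equation}
A family in $X$ is \emph{invariant} if $AV_j\subseteq V_j$ for all $j$.
\end{defn}

\begin{rem}\label{rem:matrix}
By~\eqref{eq:RN}, the parts of a placement span $X$. A decomposition $X=\bigoplus X_i$ defines a placement exactly when $e^{At}B$ and $Ce^{At}$ are structured for all $t$. It defines an invariant placement exactly when $A$, $B$ and $C$ are structured.
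\end{rem}

\begin{lem}\label{lem:placement}
Suppose $G$ is structured, with McMillan degree $\delta$.
\begin{enumerate}[(i)]
\item If $G$ has a periodic $\cS$-realization, then it has a placement.
\item $G$ is $\cS$-realizable if and only if it has an invariant placement. In this case it has an $\cS$-realization of order at most $N\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Take a periodic $\cS$-realization. Its transition matrix is structured, and so is $\Pi$, which is a polynomial in $\Phi(T,0)$. The block-diagonal part $\Pi_d$ of $\Pi$ is idempotent. The structured matrix $U=\Pi\Pi_d+(I-\Pi)(I-\Pi_d)$ has identity diagonal blocks, so it is invertible, and $\Pi U=U\Pi_d$. After this change of coordinates, we may assume that $\Pi$ is block diagonal. Then $\im\Pi=\bigoplus\hat X_i$, with $\hat X_i$ located at node $i$.

For $t\ge0\ge\tau$, define the structured matrices $c(t)=\hat C(t)\Phi(t,0)$ and $b(\tau)=\Phi(0,\tau)\hat B(\tau)$. For $k\ge0$, the impulse response of $G-G(\infty)$ at time $t+kT-\tau$ is $c(t)\Phi(T,0)^kb(\tau)$. A linearly recurrent sequence splits uniquely into a part with characteristic roots of modulus less than one and a part with roots of modulus at least one. Comparing the latter parts at $k=0$ gives
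\[
c(t)\,\Pi\, b(\tau)=Ce^{At}\,e^{-A\tau}B .
\]
By Definition~\ref{def:periodic}(ii), the ranges of the $\Pi b(\tau)$ span $\im\Pi$, and the $c(t)$ have no common null vector in $\im\Pi$. The same holds for $e^{-A\tau}B$ and $Ce^{At}$ on $X$. Hence there is a unique isomorphism $\Theta:\im\Pi\to X$ such that $\Theta\Pi b(\tau)=e^{-A\tau}B$, and it satisfies $Ce^{At}\Theta=c(t)$ on $\im\Pi$. The subspaces $\Theta\hat X_i$ are then the parts of a placement. This proves (i).

If the coefficients are constant, differentiating in $\tau$ gives $\Theta\hat A=A\Theta$ on $\im\Pi$, so the placement is invariant. Conversely, an invariant placement gives a structured minimal realization of $G_+$. Realizing each block column of $G_-$ minimally, as in~\cite[Lem.~8]{lkr}, gives a stable structured realization of $G_-$ whose order is at most $N$ times the degree of $G_-$. The parallel connection of the two is an $\cS$-realization of $G$.
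\end{proof}

\section{Simple Cases}\label{sec:simple}

We begin with graphs on which direct sums behave as expected. On these graphs, a placement can be computed without making any choices.

\subsection{Crowns without Followers}

A \emph{representation} of the graph assigns a finite-dimensional real vector space $V_j$ to each node and a linear map $V_i\to V_j$ to each edge $j\to i$, compatibly with identities and composition. Every family is a representation. In our terminology, the criterion of Igusa and Zacharia reads as follows.

\begin{prop}[{\cite[Thm.~3.3]{iz}}]\label{prop:iz}
The category of representations of a graph has global dimension at most two if and only if the graph has no framed crown.
\end{prop}

\begin{lem}\label{lem:kernel}
Suppose no crown has a follower. Let $(W_j)$ and $(W_j')$ be split families in spaces $W$ and $W'$, and let $\Psi:W\to W'$ be linear with $\Psi W_j\subseteq W_j'$ for all $j$. Then the family $(W_j\cap\ker\Psi)$ is split.
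\end{lem}
\begin{proof}
Adjoin a node $0$ with an edge to every node, and set $W_0=W$ and $W_0'=W'$. The families remain split, with a complement of the old parts placed at node $0$. The new node creates no crown and is not a follower, so Proposition~\ref{prop:iz} applies to the enlarged graph.

The indecomposable projective representation of node $i$ equals $\R$ at the nodes $j$ with $j\to i$, and is zero elsewhere. Since all spaces of a family lie in the space at node $0$, a family is projective exactly when it is split. In global dimension at most two, the kernel of a morphism between projectives is projective.
\end{proof}

The following procedure starts from the family $V_j=\sum_{i:\,j\to i}\cR_i$, which is invariant and satisfies~\eqref{eq:sandwich}. Each round has three steps. The first is a concrete form of the usual double dual of a module.

\begin{enumerate}[1.]
\item Let $Q_i=X/\sum_{j:\,j\nto i}V_j$. For each edge $i\to i'$ there is a natural projection $Q_{i'}\to Q_i$. Define
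\begin{align*}
\tilde X&=\Big\{f\in\bigoplus\nolimits_i Q_i \;:\; f_{i'}\text{ projects to }f_i\text{ whenever }i\to i'\Big\},\\
\tilde V_j&=\{f\in\tilde X: f_i=0\text{ whenever }j\nto i\}.
\end{align*}
\item By~\eqref{eq:sandwich}, each $f_i$ determines a class modulo $\cN_i$. Test whether, for every $f\in\tilde X$, some $x\in X$ satisfies $x\equiv f_i \pmod{\cN_i}$ for all $i$. If not, \emph{fail}. Otherwise $x$ is unique by~\eqref{eq:RN}, and $\varphi(f)=x$ defines a linear map.
\item Let $V_j^+=\varphi(\tilde V_j)$. If $V^+=V$, \emph{return} $V$. Otherwise replace $V$ by $V^+$ and repeat.
\end{enumerate}

\begin{lem}\label{lem:procedure}
Suppose no crown has a follower. The procedure stops within $N\dim X+1$ rounds. If it fails, then $G$ has no placement. Otherwise it returns an invariant placement.
\end{lem}
\begin{proof}
Let $\iota:X\to\tilde X$ be the natural map. If step~2 succeeds, then $\varphi\iota=I$ and $\iota V_j\subseteq\tilde V_j$, so $V_j^+\supseteq V_j$. If $j\nto i$ and $f\in\tilde V_j$, then $f_i=0$, so $\varphi(f)\in\cN_i$. Thus $V^+$ is a family satisfying~\eqref{eq:sandwich}. It is invariant, because $A$ acts on each $Q_i$, preserves each $\tilde V_j$, and commutes with $\varphi$. The bound on the number of rounds follows since the spaces $V_j$ increase.

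Suppose the procedure returns $V$. Place $Q_i$ at node $i$ in $\bigoplus_iQ_i$. In $\bigoplus_{i\to i'}Q_i$, place the summand of the edge $i\to i'$ at node $i'$. The map $f\mapsto(f_i-f_{i'})_{i\to i'}$, with differences taken in $Q_i$, respects the resulting split families and has kernel $\tilde X$. By Lemma~\ref{lem:kernel}, $\tilde V$ is split. Since $V^+=V$, the map $I-\iota\varphi$ preserves each $\tilde V_j$, and its kernel in $\tilde V_j$ is $\iota V_j$. Applying Lemma~\ref{lem:kernel} again shows that $V$ is split.

Finally, suppose $G$ has a placement $V^*$ with parts $X_p$, not necessarily invariant. Initially $V_j\subseteq V_j^*$ for all $j$. Assume this holds at the start of a round. Then each $f\in\tilde X$ projects to a compatible tuple $(f_i^*)$ in the spaces
\[
X\Big/\sum_{j:\,j\nto i}V_j^*\;\cong\;\bigoplus_{p:\,p\to i}X_p .
\]
By compatibility, the $X_p$-component of $f_i^*$ equals the $X_p$-component $x_p$ of $f_p^*$ whenever $p\to i$. So $x=\sum_px_p$ projects to every $f_i^*$, and $x\equiv f_i\pmod{\cN_i}$ for all $i$. Hence step~2 succeeds. If $f\in\tilde V_j$, then $x_p=0$ for $j\nto p$, so $V_j^+\subseteq V_j^*$. By induction, the procedure never fails.
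\end{proof}

\subsection{Crowns without Leaders and Small Graphs}

Leaders and followers are exchanged by transposition, so Lemma~\ref{lem:procedure} covers two classes of graphs.

\begin{thm}\label{thm:simple}
Suppose that no crown has a follower, or that no crown has a leader. This holds in particular when $N\le5$. Let $G$ and $G'$ be structured.
\begin{enumerate}[(i)]
\item $G\oplus G'$ is $\cS$-realizable if and only if both $G$ and $G'$ are.
\item If $G$ has a periodic $\cS$-realization, then it is $\cS$-realizable.
\item Given a minimal realization of $G_+$, the procedure above, applied to $G$ or to its transpose, decides $\cS$-realizability by solving linear equations only.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose no crown has a follower. Parts (ii) and (iii) follow from Lemmas~\ref{lem:placement} and~\ref{lem:procedure}. For $G\oplus G'$, use the direct sum of the two minimal realizations. Every space and map in the procedure is then the direct sum of those for $G$ and $G'$. A failure for either summand is therefore a failure for the sum, which proves (i).

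If no crown has a leader, reverse all edges and transpose the systems. By Remark~\ref{rem:matrix}, this preserves the existence of placements and of invariant placements, so the same argument applies.

Lastly, let $N\le5$, and suppose some crown has a follower. The crown and its follower then make up the whole graph. There is no other crown, and this one has no leader.
\end{proof}

\section{Main Results}\label{sec:main}

We now show that a framed crown can express arbitrary matrix equations. There are two ingredients. In Section~\ref{sec:inclusion}, we build plants whose realizability is equivalent to the existence of one invariant subspace satisfying one inclusion. In Section~\ref{sec:encoding}, we encode polynomial equations in such an inclusion. The two are combined in Corollary~\ref{cor:main}.

\subsection{Realizability as a Subspace Inclusion}\label{sec:inclusion}

Fix a crown $a_1,\dots,a_\ell,c_1,\dots,c_\ell$ with leader $o$ and follower $\omega$. Let $A_E$ and $A_F$ be operators on finite-dimensional real spaces $E$ and $F$, with all eigenvalues in the closed right half-plane. Let $\alpha:E\to F$ and $\beta:F\to E$ satisfy $\alpha A_E=A_F\alpha$ and $\beta A_F=A_E\beta$. Define
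\[
X=\{(\xi_1,\dots,\xi_\ell,\eta)\in E^\ell\times F\;:\;\xi_1+\dots+\xi_\ell=\beta\eta\},
\]
and let $A$ act on $X$ by $A_E$ and $A_F$ in each coordinate. We also write $\xi_i:X\to E$ for the coordinate maps.

For $\eta\in F$, let $w_i\eta\in X$ have $\beta\eta$ in position $i$, $\eta$ in the last position, and zeros elsewhere. For $\rho\in E$, let $d_i\rho\in X$ have $\rho$ in position $i$, $-\rho$ in position $i-1$ (modulo $\ell$), and zeros elsewhere. Put
\[
b_i=d_i\quad(i<\ell),\qquad b_\ell=d_\ell+w_\ell\alpha .
\]
These maps intertwine $A_E$, $A_F$ and $A$, and they satisfy
\begin{equation}\label{eq:identities}
d_i\beta=w_i-w_{i-1},\qquad \sum_ib_i=w_\ell\alpha,\qquad \bigcap_{i\ne\ell}\ker\xi_i=\im w_\ell .
\end{equation}

A \emph{crown plant} for these data is $G=C(sI-A)^{-1}B$, where $B_{a_i}=b_i$ and $C_{c_i}=\xi_i$. The blocks $B_o$ and $C_\omega$ may be any maps that make the realization minimal, for example identities. There are no other inputs or outputs. We have $\cR_{a_i}=\im b_i$ and $\cN_{c_i}=\ker\xi_i$. Since $\xi_kb_i=0$ unless $a_i\to c_k$, the plant is structured.

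\begin{thm}\label{thm:inclusion}
A crown plant is $\cS$-realizable if and only if there is an $A_F$-invariant subspace $Y\subseteq F$ such that
\begin{equation}\label{eq:inclusion}
\alpha^{-1}(Y)\subseteq\beta(Y).
\end{equation}
\end{thm}
\begin{proof}
Suppose the plant is $\cS$-realizable. By Lemma~\ref{lem:placement}, it has an invariant placement $V$ with parts $X_p$. Let
\[
D=\{p: a_i\to p\text{ for at least two indices }i\},\qquad
D'=\{p\in D: p\nto c_i\text{ for all }i\ne\ell\}.
\]
A node in $D$ has an edge to at most one $c_i$. For $\ell\ge3$, this is because two of the $a_i$ share at most one successor among the $c_i$. For $\ell=2$, it is part of Definition~\ref{def:crown}. Hence $p\nto c_\ell$, and so $\xi_\ell X_p=0$, for every $p\in D\setminus D'$.

Edges starting in $D'$ end in $D'$. So $W=\bigoplus_{p\in D'}X_p$ equals $\sum_{p\in D'}V_p$ and is $A$-invariant. By~\eqref{eq:sandwich} and~\eqref{eq:identities}, $W\subseteq\im w_\ell$. Since $w_\ell$ is injective, $W=w_\ell Y$ for an $A_F$-invariant subspace $Y$.

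Let $\alpha\rho\in Y$. The vector $b_1\rho$ lies in $V_{a_1}$, and by~\eqref{eq:identities} it also lies in $W+\sum_{i\ge2}V_{a_i}$. Its nonzero components in $\bigoplus X_p$ are therefore at nodes of $D$. Write the $W$-component of $-b_1\rho$ as $w_\ell\eta$ with $\eta\in Y$. The map $\xi_\ell$ annihilates the other components, so
\[
\rho=\xi_\ell(-b_1\rho)=\xi_\ell w_\ell\eta=\beta\eta .
\]
This proves~\eqref{eq:inclusion}.

Conversely, let $Y$ be invariant and satisfy~\eqref{eq:inclusion}. Choose complements
\[
Y=Y'\oplus(Y\cap\ker\beta),\qquad E=E_i\oplus\beta Y\quad(i<\ell),\qquad E=E_\ell\oplus\alpha^{-1}Y,
\]
and define $X_\omega=w_1(Y\cap\ker\beta)$, $X_{c_i}=w_iY'$ and $X_{a_i}=b_iE_i$. To see that these subspaces are independent, suppose
\[
w_1\eta_0+\sum_iw_i\eta_i+\sum_ib_i\rho_i=0,\qquad \eta_0\in Y\cap\ker\beta,\quad\eta_i\in Y',\quad\rho_i\in E_i .
\]
The last coordinate gives $\alpha\rho_\ell\in Y$, so $\rho_\ell=0$. For $i=\ell-1,\dots,1$ in turn, coordinate $i$ reads $\beta\eta_i+\rho_i-\rho_{i+1}=0$, so $\rho_i\in\beta Y$ and $\rho_i=0$. Then $\beta\eta_i=0$ for every $i$, so $\eta_i=0$, and finally $\eta_0=0$.

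Let $X_o$ be a complement in $X$ of the sum of these subspaces, and let all remaining parts be zero. The maps $w_i$ agree on $\ker\beta$, so $V_{c_i}=w_iY$ and $V_{a_i}=b_iE_i+w_iY+w_{i-1}Y$. By~\eqref{eq:identities}, $d_i\beta Y\subseteq V_{a_i}$. This gives $\im b_i\subseteq V_{a_i}$ for $i<\ell$. It does so for $i=\ell$ as well, because~\eqref{eq:inclusion} implies
\[
b_\ell(\alpha^{-1}Y)\subseteq d_\ell\beta Y+w_\ell Y .
\]
We conclude that
\[
V_\omega=w_1(Y\cap\ker\beta),\quad V_{c_i}=w_iY,\quad V_{a_i}=\im b_i+w_iY+w_{i-1}Y,\quad V_o=X .
\]
These subspaces are invariant. The map $\xi_k$ vanishes on $V_\omega$, on $V_{c_i}$ for $k\ne i$, and on $V_{a_i}$ for $k\notin\{i,i-1\}$, so they satisfy~\eqref{eq:sandwich}. Any other node $p$ has no inputs or outputs, and $V_p$ is the sum of the displayed subspaces over the nodes to which $p$ has an edge. By transitivity, it too satisfies~\eqref{eq:sandwich}. Thus $V$ is an invariant placement.
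\end{proof}

If $\alpha$ is surjective, the solutions of~\eqref{eq:inclusion} are closed under sums, like controlled invariant subspaces~\cite{bm}. If $\beta$ is injective, they are closed under intersections, like conditioned invariant subspaces. The construction that follows has neither $\alpha$ surjective nor $\beta$ injective.

\subsection{Encoding Polynomial Equations}\label{sec:encoding}

Consider finitely many polynomial equations with rational coefficients in noncommuting variables. Introducing a variable for each intermediate product brings them to the form
\begin{equation}\label{eq:system}
f_k(z)=g_k(z)\,h_k(z),\qquad k=1,\dots,e,
\end{equation}
where $e\ge1$ and $f_k,g_k,h_k$ are affine in $z=(z_1,\dots,z_n)$. This does not affect solvability in matrices of any given size. Constants are read as multiples of the identity.

We need a standard quadruple of subspaces~\cite{gp}, and include the short proof.

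\begin{lem}\label{lem:four}
There are subspaces $P_1,\dots,P_4$ of $H=\R^{2e+1}$, spanned by vectors with entries $0$ and $1$, with the following property. For every $r\ge1$, any operator on $H\otimes\R^r$ that preserves all four $P_j\otimes\R^r$ has the form $I\otimes\zeta$ with $\zeta\in\R^{r\times r}$.
\end{lem}
\begin{proof}
Identify $H$ with the pairs $(\phi,\psi)$ of polynomials in $t$ with $\deg\phi\le e$ and $\deg\psi<e$. Take the subspaces $\{(\phi,0)\}$, $\{(0,\psi)\}$, $\{(\psi,\psi)\}$ and $\{(t\psi,\psi)\}$.

Let $r=1$. An operator preserving the first two subspaces is $\diag(U,U')$. The third gives $U'\psi=U\psi$, and the fourth then gives $U(t\psi)=t\,U\psi$. Hence $U(t^k)=t^k\,U(1)$ for $k\le e$. Since $\deg U(t^e)\le e$, the polynomial $U(1)$ is constant, and the operator is scalar. For general $r$, write the operator as an $r\times r$ array of operators on $H$, and apply this argument to each.
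\end{proof}

\begin{thm}\label{thm:encoding}
Given~\eqref{eq:system}, one can construct in polynomial time rational matrices $A_E,A_F,\alpha,\beta$ as in Section~\ref{sec:inclusion}, with $(A_E-I)^5=0$ and $(A_F-I)^5=0$, such that the following are equivalent for every $r\ge1$.
\begin{enumerate}[(i)]
\item The equations~\eqref{eq:system} have a solution in real $r\times r$ matrices.
\item After all spaces are tensored with $\R^r$ and all maps with $I_r$, the inclusion~\eqref{eq:inclusion} has an $A_F$-invariant solution.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: a test for the equations.} Index the coordinates of $H$ by $0,\dots,2e$. For $m=(v^0,\dots,v^n)\in H^{n+1}$ and an affine form $f=\lambda_0+\sum_{i\ge1}\lambda_iz_i$, write $f[m]=\sum_{i\ge0}\lambda_iv^i\in H$. Define
\begin{align*}
\bar K&=\{m\in H^{n+1}: (h_k[m])_k=v^0_{e+k}\text{ for }k=1,\dots,e\},\\
\bar M&=\{m\in\bar K: (f_k[m])_k=(g_k[m])_{e+k}\text{ for }k=1,\dots,e\}.
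\end{align*}
We keep the same names after tensoring with $\R^r$, so each coordinate of $H$ becomes a vector in $\R^r$. For matrices $z_i\in\R^{r\times r}$, acting on each coordinate, let
\[
\Delta(z)=\{(v,z_1v,\dots,z_nv):v\in H\}.
\]
Such a vector lies in $\bar K$ when $v_{e+k}=h_k(z)v_k$ for all $k$, which leaves $v_1,\dots,v_e$ free. It then lies in $\bar M$ when $f_k(z)v_k=g_k(z)h_k(z)v_k$ for all $k$. Therefore
\begin{equation}\label{eq:test}
z\text{ solves \eqref{eq:system}}\quad\Longleftrightarrow\quad\Delta(z)\cap\bar K\subseteq\bar M .
\end{equation}

\emph{Step 2: the data.} We put the four conditions of Lemma~\ref{lem:four} and the test~\eqref{eq:test} on the five levels of a Jordan chain. Let $\Lambda=\R[x]/(x^5)$, and define $\Lambda$-modules
\begin{align*}
L_0&=H\otimes\Lambda, & L_j&=x^{j-1}P_j+x^jL_0\quad(1\le j\le4),\\
M_j&=L_j^{\,n+1}\quad(0\le j\le4), & K_j&=L_j\times L_{j-1}^{\,n}\quad(1\le j\le4),\\
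M_5&=x^4\bar M, & K_5&=x^4\bar K .
\end{align*}
The $L_j$ decrease and contain $x^4L_0$, so
\[
M_0\supseteq K_1\supseteq M_1\supseteq K_2\supseteq\dots\supseteq M_4\supseteq K_5\supseteq M_5 .
\]
Let $\pi:M_0\to L_0$ be the projection on the first factor. Then
\begin{equation}\label{eq:kerpi}
M_i\cap\ker\pi\subseteq K_{i+1}\qquad(0\le i\le3).
\end{equation}
Set $E=L_0\times K_1\times\dots\times K_5$ and $F=M_0\times\dots\times M_5$, with
\[
\alpha(\rho_0,\dots,\rho_5)=(\rho_1,\dots,\rho_5,0),\qquad
\beta(\eta_0,\dots,\eta_5)=(\pi\eta_0,\eta_1,\dots,\eta_5).
\]
Let $A_E$ and $A_F$ be multiplication by $1+x$. The invariant subspaces are then the $\Lambda$-submodules. For $r=1$, all spaces have dimension $O(e(n+1))$, and rational bases are found by Gaussian elimination.

\emph{Step 3: (i) implies (ii).} Let $z$ be a solution, and put $\Gamma=\Delta(z)\otimes\Lambda\subseteq M_0$. Each $z_i$ preserves each $L_j$, so $\Gamma\cap K_j=\Gamma\cap M_j$ for $1\le j\le4$. By~\eqref{eq:test}, this also holds for $j=5$. The submodule $Y=\prod_{j=0}^5(\Gamma\cap M_j)$ therefore satisfies
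\[
\alpha^{-1}Y=L_0\times\prod_{j=1}^5(\Gamma\cap K_j)=L_0\times\prod_{j=1}^5(\Gamma\cap M_j)=\beta Y .
\]

\emph{Step 4: (ii) implies (i).} Let $Y$ be any submodule satisfying~\eqref{eq:inclusion}. It need not be a product, so we work with leading components. For $0\le j\le5$, let
\[
\Gamma_j=\{\eta_j\;:\;\eta\in Y,\ \ \eta_i=0\text{ for }i>j,\ \ \pi\eta_i=0\text{ for }i<j\}\subseteq M_j .
\]
For $v\in L_0$, the vector $(v,0,\dots,0)$ lies in $\ker\alpha$, and hence in $\beta Y$. This says that $\pi\Gamma_0=L_0$. Next, we claim that
\begin{equation}\label{eq:propagate}
\Gamma_j\cap K_{j+1}\subseteq\Gamma_{j+1}\qquad(0\le j\le4).
\end{equation}
Take $\eta\in Y$ as in the definition of $\Gamma_j$, with $\eta_j\in K_{j+1}$. By~\eqref{eq:kerpi}, also $\eta_i\in K_{i+1}$ for $i<j$. So $\rho=(0,\eta_0,\dots,\eta_4)$ lies in $E$, and $\alpha\rho=\eta$. By~\eqref{eq:inclusion}, $\rho=\beta\eta'$ for some $\eta'\in Y$. This means that $\pi\eta_0'=0$ and $\eta'_{i+1}=\eta_i$ for $0\le i\le4$. Hence $\eta_j=\eta'_{j+1}\in\Gamma_{j+1}$, as claimed.

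The module $L_0$ is free, so the surjection $\pi:\Gamma_0\to L_0$ has a $\Lambda$-linear right inverse $v\mapsto(v,Z_1v,\dots,Z_nv)$. Let $\Gamma\subseteq\Gamma_0$ be its image. By~\eqref{eq:propagate} and induction, $\Gamma\cap M_j\subseteq\Gamma_j$ for every $j$, and
\begin{equation}\label{eq:horn}
\Gamma\cap K_j\subseteq M_j\qquad(1\le j\le5).
\end{equation}

Let $1\le j\le4$, and suppose every $Z_i$ preserves $L_{j-1}$. For $v\in L_j$, the vector $(v,Z_1v,\dots,Z_nv)$ then lies in $K_j$, and hence in $M_j$. By induction, every $Z_i$ preserves $L_1,\dots,L_4$. Let $\bar Z_i$ be the constant term of $Z_i$. For $v\in P_j$, we have $Z_i(x^{j-1}v)\equiv x^{j-1}\bar Z_iv$ modulo $x^jL_0$, so $\bar Z_i$ preserves $P_j$. By Lemma~\ref{lem:four}, $\bar Z_i=I\otimes z_i$ for some $z_i\in\R^{r\times r}$.

Finally, $\Gamma\cap x^4M_0=x^4\Delta(z)$. The case $j=5$ of~\eqref{eq:horn} thus gives $\Delta(z)\cap\bar K\subseteq\bar M$, and $z$ is a solution by~\eqref{eq:test}.
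\end{proof}

Combining the two theorems answers the question of Section~\ref{sec:intro}.

\begin{cor}[Main Result]\label{cor:main}
Suppose $\cS$ has a framed crown, as $\cS_6$ does. Given finitely many polynomial equations with rational coefficients in noncommuting variables, one can construct a structured $G$ such that, for every $r\ge1$,
\[
G^{\oplus r}\text{ is $\cS$-realizable}\quad\Longleftrightarrow\quad\text{the equations have a solution in }\R^{r\times r}.
\]
The entries of $G$ are strictly proper, with rational coefficients and denominator $(s-1)^5$. For equations in the form~\eqref{eq:system}, the construction takes polynomial time.
\end{cor}
\begin{proof}
Let $G$ be the crown plant for the data of Theorem~\ref{thm:encoding}, with $B_o=I$ and $C_\omega=I$. Then $G^{\oplus r}$ is a crown plant for the same data tensored with $\R^r$. Apply Theorems~\ref{thm:inclusion} and~\ref{thm:encoding}.
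\end{proof}

\subsection{Consequences}

The equation $z^2=-1$ gives a plant that is realizable exactly in even numbers of copies. Other equations give the following results. We write $\exists\R$ for the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

\begin{cor}\label{cor:consequences}
Fix a graph $\cS$ with a framed crown, and consider structured transfer matrices $G$ with rational coefficients.
\begin{enumerate}[(i)]
\item The sets $\{r\ge1: G^{\oplus r}\text{ is $\cS$-realizable}\}$ are exactly the sets of positive integers that are closed under addition.
\item Deciding whether $G$ is $\cS$-realizable is $\exists\R$-complete.
\item It is undecidable whether $G^{\oplus r}$ is $\cS$-realizable for some $r\ge1$. The least such $r$ is not bounded by any computable function of the description of $G$.
\item There is an $\cS$-realizable $G$ with no $\cS$-realization whose entries are all expressible by radicals over $\mathbb{Q}$.
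\end{enumerate}
\end{cor}
\begin{proof}
(i) Each such set is closed under addition, and the equation $1=0$ gives the empty set. A nonempty set of positive integers closed under addition has finitely many generators $r_1,\dots,r_k$. Take as variables the matrix units of the algebra $\prod_i\R^{r_i\times r_i}$. Take as equations their multiplication table, together with the requirement that the diagonal units sum to $1$. Solutions are modules over this algebra, and their dimensions are exactly the sums of the $r_i$.

(ii) Real solvability of quadratic equations is $\exists\R$-complete~\cite{ss}, so hardness is the case $r=1$ of Corollary~\ref{cor:main}. For membership, let $\delta$ be the McMillan degree of $G$. By Lemma~\ref{lem:placement}, it suffices to consider orders up to $N\delta$, and for fixed $N$ there are polynomially many partitions of the state. For each partition, realizing $G$ amounts to matching the feedthrough and $(N+1)\delta$ Markov parameters. Stabilizability and detectability amount to the existence of two gains and two Lyapunov matrices. With auxiliary variables for matrix powers and Cholesky factors, this is an existential sentence of polynomial size.

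(iii) No algorithm decides whether a finitely presented group has a nontrivial finite quotient~\cite[Thm.~A]{bw}. Given a presentation with generators $\gamma_i$, take variables $\gamma_i,\bar\gamma_i,\zeta_i$. Impose $\gamma_i\bar\gamma_i=1$, the relations of the group with $\bar\gamma_i$ in place of $\gamma_i^{-1}$, and
\[
\sum_i(\gamma_i-1)\zeta_i=1 .
\]
A solution is a nontrivial linear representation of the group. Finitely generated linear groups are residually finite~\cite{malcev}, so the group then has a nontrivial finite quotient.

Conversely, a nontrivial finite quotient acts orthogonally on the real functions on it that sum to zero, and it fixes no nonzero such function. A vector orthogonal to the ranges of all the $\gamma_i-1$ is fixed. So these ranges span the space, and suitable $\zeta_i$ exist. Undecidability now follows from Corollary~\ref{cor:main}. A computable bound on $r$ would give a decision procedure, by (ii) and the decidability of the theory of the reals.

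(iv) Use the equation $z^5=z+1$. It has a real root, and none of its roots is expressible by radicals. Suppose the resulting $G$ has an $\cS$-realization over a subfield $\mathbb{F}\subseteq\R$. In the proof of Lemma~\ref{lem:placement}, $\Pi$ is the spectral projection of $\hat A$ for the eigenvalue $1$, and $\Theta$ is the unique similarity between two minimal realizations. Both are therefore defined over $\mathbb{F}$. The first half of the proof of Theorem~\ref{thm:inclusion} and Step~4 of the proof of Theorem~\ref{thm:encoding} use only linear algebra over $\mathbb{F}$. They produce a root in $\mathbb{F}$.
\end{proof}

\begin{rem}[Stable systems]\label{rem:stable}
For the plants of Corollary~\ref{cor:main}, Lemma~\ref{lem:placement} shows that $\cS$-realizability is the same as having a structured minimal realization. The latter property is unchanged when $G(s)$ is replaced by the stable system $G(s+2)$. Hence, on any graph with a framed crown, it is $\exists\R$-hard to decide whether a stable system has a structured realization of order equal to its McMillan degree. On such a graph, there are also stable systems for which two copies together need fewer than twice as many states as one.
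\end{rem}

For rooted graphs, Theorem~\ref{thm:simple} and Corollary~\ref{cor:main} cover all cases.

\begin{cor}\label{cor:dichotomy}
Suppose $\cS$ is rooted. The following are equivalent.
\begin{enumerate}[(i)]
\item $\cS$ has no framed crown.
\item Whenever $G\oplus G'$ is $\cS$-realizable, so is $G$.
\item Whenever $G\oplus G$ is $\cS$-realizable, so is $G$.
\item Every structured $G$ with a periodic $\cS$-realization is $\cS$-realizable.
\end{enumerate}
\end{cor}
\begin{proof}
In a rooted graph, every crown has a leader or every crown has a follower. So (i) implies the hypothesis of Theorem~\ref{thm:simple}, which gives (ii)--(iv). If there is a framed crown, Corollary~\ref{cor:main} with $z^2=-1$ refutes (ii) and (iii), and Appendix~\ref{sec:appendix} refutes (iv).
\end{proof}

\section{Concluding Remarks}\label{sec:discussion}

On a graph with a framed crown, structured realizability cannot be checked one decoupled subsystem at a time. Corollary~\ref{cor:consequences} also limits any general construction of the kind asked for in~\cite{lkr}. A method that handles every realizable plant over $\cS_6$ must in effect solve arbitrary polynomial equations, even though the only pole is known exactly.

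This does not conflict with the main theorem of~\cite{lkr}. A plant with a structured stabilizing controller is realizable in any number of copies. For such plants the difficulty appears when the number of states is to be minimized, as Remark~\ref{rem:stable} shows.

Two questions are not settled here. First, our classification is incomplete for graphs that are not rooted. The missing graphs have a crown with a leader and another crown with a follower, but no framed crown. Second, Corollary~\ref{cor:main} uses a pole of order up to five. Example~\eqref{eq:ex} shows that direct sums already help with simple poles, but we do not know the least pole order for which realizability over $\cS_6$ is $\exists\R$-hard.

\begin{thebibliography}{99}

\bibitem{bm}
G.~Basile and G.~Marro.
\newblock \emph{Controlled and Conditioned Invariants in Linear System Theory}.
\newblock Prentice Hall, 1992.

\bibitem{bw}
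M.~R. Bridson and H.~Wilton.
\newblock The triviality problem for profinite completions.
\newblock \emph{Invent. Math.}, 202:839--874, 2015. arXiv:1401.2273.

\bibitem{dhm}
K.~R. Davidson, K.~J. Harrison, and U.~A. Mueller.
\newblock Rank decomposability in incident spaces.
\newblock \emph{Linear Algebra Appl.}, 230:3--19, 1995.

\bibitem{duli}
Y.~Du and J.~S. Li.
\newblock Connectivity-constrained linear system realization: Feasibility and realizable sets.
\newblock arXiv:2611.26811, 2026.

\bibitem{gp}
I.~M. Gelfand and V.~A. Ponomarev.
\newblock Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space.
\newblock In \emph{Hilbert Space Operators and Operator Algebras}, pages 163--237. North-Holland, 1972.

\bibitem{iz}
K.~Igusa and D.~Zacharia.
\newblock On the cohomology of incidence algebras of partially ordered sets.
\newblock \emph{Comm. Algebra}, 18(3):873--887, 1990.

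\bibitem{kpy}
L.~K\"uhne, R.~Pendavingh, and G.~Yashfe.
\newblock Von Staudt constructions for skew-linear and multilinear matroids.
\newblock arXiv:2012.07361, 2020.

\bibitem{ky}
L.~K\"uhne and G.~Yashfe.
\newblock Representability of matroids by $c$-arrangements is undecidable.
\newblock arXiv:1912.06123, 2019.

\bibitem{lkr}
L.~Lessard, M.~Kristalny, and A.~Rantzer.
\newblock On structured realizability and stabilizability of linear systems.
\newblock In \emph{American Control Conference}, 2013. arXiv:1212.1839.

\bibitem{malcev}
A.~I. Mal'cev.
\newblock On isomorphic matrix representations of infinite groups.
\newblock \emph{Mat. Sbornik}, 8(50):405--422, 1940.

\bibitem{rantzer}
A.~Rantzer.
\newblock Realizability and internal model control on networks.
\newblock arXiv:1812.07748, 2018.

\bibitem{ss}
M.~Schaefer and D.~\v{S}tefankovi\v{c}.
\newblock Fixed points, Nash equilibria, and the existential theory of the reals.
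\newblock \emph{Theory Comput. Syst.}, 60:172--193, 2017.

\bibitem{thz}
S.~ter Horst and J.~Zeelie.
\newblock Realization theory for poset-causal systems: Controllability, observability and duality.
\newblock arXiv:2010.05582, 2020.

\bibitem{ve}
A.~S.~M. Vamsi and N.~Elia.
\newblock Optimal distributed controllers realizable over arbitrary networks.
\newblock \emph{IEEE Trans. Automat. Control}, 61(1):129--144, 2016.

\end{thebibliography}

\appendix

\section{Proof of Counterexamples}\label{sec:appendix}

We verify the claims about~\eqref{eq:ex}, and extend the periodic example to every framed crown.

\begin{proof}
Let $q$ be one of the three channels of Section~\ref{sec:intro}, with a minimal realization $(A_q,B_q,C_q)$ of order $k\in\{0,1,2\}$. In Section~\ref{sec:inclusion}, take
\begin{gather*}
E=\R^2,\qquad F=\R\times\R^k,\qquad A_E=I,\qquad A_F=\diag(1,A_q),\\
\alpha(\rho',\rho'')=(\rho'',0),\qquad \beta(\eta',\eta'')=(\eta',0).
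\end{gather*}
Let $B_o$ act as $B_q$ into the coordinate $\eta''$, and let $C_\omega$ read $C_q\eta''$. On the subspace $\eta''=0$ of $X$, the ranges of the $b_i$ span and the $\xi_i$ have no common null vector. So the realization is a direct sum of two minimal ones, and it defines a crown plant. For $\ell=2$,
\[
\bmat{\xi_1\\\xi_2}\bmat{b_1&b_2}=\bmat{I&-I\\-I&I+\beta\alpha},\qquad I+\beta\alpha=J .
\]
This plant is $G_q$, up to the signs of $u_3$ and $y_5$.

Here $\ker\alpha=\im\beta=\R\times0$. Thus~\eqref{eq:inclusion} holds exactly when $Y$ contains some vector $(1,\eta'')$ but does not contain $(1,0)$. If $1$ is not an eigenvalue of $A_q$, an invariant subspace containing $(1,\eta'')$ also contains its spectral component $(1,0)$. By Theorem~\ref{thm:inclusion}, the plant is not $\cS$-realizable for $q=0$ or for $q=(s-1)/((s-1)^2+1)$.

In the latter case, choose coordinates in which $A=I+\Omega$, where $e^{\Omega t}$ rotates $\eta''$ through the angle $t$ and fixes the other coordinates. If $A_F$ is replaced by $I$, any line spanned by $(1,\eta'')$ with $\eta''\ne0$ is an invariant solution of~\eqref{eq:inclusion}. The second half of the proof of Theorem~\ref{thm:inclusion} does not depend on $B_o$ or $C_\omega$. It gives a decomposition of $X$ over the crown, its leader and its follower, in which $B$ and $C$ are structured.

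Since $\Omega b_i=0$ and $\xi_i\Omega=0$, the matrices $e^{-\Omega t}B$ and $Ce^{\Omega t}$ differ from $B$ and $C$ only in block column $o$ and block row $\omega$. In this decomposition, those blocks are unconstrained. Hence $(I,\,e^{-\Omega t}B,\,Ce^{\Omega t})$ is structured and $2\pi$-periodic. It arises from the minimal realization $(A,B,C)$ by the periodic change of coordinates $e^{-\Omega t}$, so it is a periodic $\cS$-realization.
\end{proof}

\end{document}
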